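# How Many Seeds Make Viral Marketing Predictable?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many seeds does a viral marketing campaign need before its outcome stops being a matter of luck? Cascades from large seed sets have been observed to be more stable, and this observation underlies the use of spheres of influence for influence maximization.

We determine the worst-case answer for both classical contagion models. On every directed network with $n$ nodes and arbitrary probabilities, the size of the cascade from $k$ greedy or optimal seeds is concentrated around its mean once $k\gg n^{1/3}$ under Independent Cascade, and once $k\gg n^{1/2}$ under Linear Threshold. Both thresholds are exact, with no logarithmic gap. They follow from inequalities that bound the variance of a cascade by the largest marginal gain still available, whatever the number of diffusion steps.

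Above the threshold, a nearly optimal typical cascade is obtained by thresholding activation probabilities, and its stability has a closed form. Moreover, the standard greedy algorithm is a $(1-1/e-o(1))$-approximation for every fixed quantile of the spread.

**Keywords:** uncertain graphs; sphere of influence; influence maximization; concentration; decision trees

## 1. INTRODUCTION

A campaign is run once, but its seeds are chosen to maximize an average over all possible runs. Watts and his coauthors [18, 19] argued that cascades are too erratic for marketers to rely on a few influentials, and recommended large seed sets instead.

Mehmood, Bonchi and García-Soriano [13] built on this idea. They defined the *sphere of influence*, or *typical cascade*, as the set closest in expected Jaccard distance to the random cascade, and used that distance to measure *stability*. They reported two empirical phenomena as the seed set grows. Marginal gains *saturate*, so that no candidate stands out, and cascades become more predictable. We prove that a form of the first phenomenon implies the second on every network, and we find how many seeds this takes.

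**Influence maximization.** Let $R(S)$ be the random set of nodes activated by a seed set $S$, and let $\sigma(S)=\mathbb E|R(S)|$. Kempe et al. [9] showed that $\sigma$ is monotone and submodular in the Independent Cascade (IC) and Linear Threshold (LT) models. The greedy algorithm therefore attains a fraction $1-1/e$ of $\mathrm{OPT}_k$, the largest expected spread of $k$ seeds [14]. This guarantee concerns only the mean.

**Problem studied.** We ask for which $k$ the realized spread of a well-chosen set of $k$ seeds must be close to its mean.

**Example 1.** *Size alone is not enough. Take any number $k\le n/2$ of seeds. Suppose that one of them activates, with probability $1/2$, a hub that reaches all the remaining nodes. The outcome is then a coin toss. However, the hub has a huge marginal gain, so the greedy algorithm would have selected it.*

*A subtler obstacle is a network in which every node activates one further node on average, for $T$ generations. No node has a large gain. Yet if $k\ll T$, all $k$ lineages usually die early, and the mean is carried by rare survivals.*

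The second example can be built with about $T^3$ nodes under IC and about $T^2$ nodes under LT. Our main theorem shows that no network produces unpredictability more cheaply.

**Paper contributions.**

- We prove that the relative variance of the spread of $k$ greedy or optimal seeds is $\tilde O(n^{1/3}/k)$ under IC, and tends to zero whenever $k/n^{1/3}\to\infty$. Under LT, and in every triggering model, it is at most $16\sqrt n/k$ (Theorem 2).
- We show that both thresholds are exact. The LT rate is optimal up to a constant for $k\le n/4$, and the IC rate up to logarithms for $k\le n^{2/3}$ (Theorem 1).
- Above the threshold, we solve the Typical Cascade problem up to a vanishing additive error (Theorem 3). We also show that maximizing the mean and maximizing a quantile become asymptotically equivalent (Theorem 4).

The closest earlier result is the variance bound of Sadeh, Cohen and Kaplan [17]. It grows linearly with the number of diffusion steps, and it is trivial when cascades can last $n-1$ steps.

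**Roadmap.** Section 2 states the problem and gives the lower bounds. Section 3 proves the variance inequalities. Sections 4 and 5 apply them to spheres of influence and to influence maximization. Section 6 discusses earlier work and Section 7 concludes. Deferred proofs are in the appendix.

## 2. THE PREDICTABILITY PROBLEM

### 2.1 Preliminaries

Throughout, $V$ is a set of at most $n$ nodes, where $n\ge2$. In the *triggering model* [9], each node $v$ independently draws a random *triggering set* of other nodes. The arc $(u,v)$ is *live* if $u$ belongs to that set. The cascade $R(S)$ consists of the nodes reachable from $S$ by live paths. IC is the case in which each arc $e$ is live independently with its own probability $p_e$. LT is the case in which each triggering set has at most one element.

For a fixed nonempty $S$ we write
$$R=R(S),\qquad X=|R|,\qquad \sigma=\mathbb EX,\qquad \theta_a=\Pr[a\in R].$$
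Let $B(a)$ be the set of nodes from which $a$ is reachable, including $a$ itself. The marginal gain of a node $v$ is
$$\mathrm{gain}(v)=\sigma(S\cup\{v\})-\sigma(S)=\sum_{a}\Pr[v\in B(a),\ a\notin R].\tag{1}$$

For a real number $0<k\le n$, call $S$ *$k$-saturated* if $\mathrm{gain}(v)\le\sigma(S)/k$ for all $v$.

**Lemma 1.** *Adding $k$ greedy seeds to any set, possibly empty, produces a $k$-saturated set. Every optimal set of $k$ seeds is also $k$-saturated.*

*Proof.* By submodularity, every remaining gain is at most each of the $k$ greedy gains, and these sum to at most $\sigma(S)$.

Now let $S$ be optimal. The difference $\sigma(S)-\sigma(S\setminus\{s\})$ is the expected number of nodes reached from $s$ and from no other seed. It is therefore at most $\sigma(S)/k$ for some $s\in S$. Replacing that $s$ by $v$ gives spread at least $\sigma(S)-\sigma(S)/k+\mathrm{gain}(v)$, and this cannot exceed $\sigma(S)$. □

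Exact gains are not needed. If each greedy choice is within an additive 1 of the best, the result is $k/2$-saturated, because $\sigma(S)\ge k$.

### 2.2 Problem statement

The *relative variance* of $S$ is $\nu(S)=\mathrm{Var}(X)/\sigma^2$. By Chebyshev's inequality,
$$\Pr[|X-\sigma|\ge\epsilon\sigma]\le\nu(S)/\epsilon^2.$$

**Problem 1 (Predictability).** *Let $W_{IC}(n,k)$ and $W_{LT}(n,k)$ be the suprema of $\nu(S)$ over greedy sets $S$ of $k$ seeds, in IC and LT networks with at most $n$ nodes. For which $k=k(n)$ do they tend to zero?*

### 2.3 Lower bounds for Problem 1

**Theorem 1.** *There is a constant $c>0$ such that, for all large $n$:*

*(a) $W_{IC}(n,k)\ge \dfrac{c\,n^{1/3}}{k\ln^{4/3}(e+k/n^{1/3})}$ for $1\le k\le n^{2/3}$;*

*(b) $W_{LT}(n,k)\ge c\sqrt n/k$ for $1\le k\le n/4$.*

*Moreover, if $k=o(n^{1/3})$, there are IC networks in which every set of $k$ seeds has $X=o(\mathrm{OPT}_k)$ with probability $1-o(1)$.*

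*Proof.* **IC.** A *ladder* of length $T$ has layers $0,\dots,T$ of $w=2T^2$ nodes each. Every node has an arc of probability $1/w$ to every node of the next layer. The ladder has at most $4T^3$ nodes.

Activate $z\le T$ nodes of layer 0, and let $Z_t$ count the nodes reached in layer $t$. This process is dominated by a branching process with $\mathrm{Bin}(w,1/w)$ offspring, so $\mathbb EZ_t^2\le z^2+zt$. Also,
$$\mathbb E[Z_{t+1}\mid Z_t]=w\big(1-(1-1/w)^{Z_t}\big)\ge Z_t-\frac{Z_t^2}{2w}.$$
The probability $y_t$ that the branching process from one individual survives $t$ generations satisfies $y_{t+1}=1-(1-y_t/w)^w\le y_t-y_t^2/4$. These facts give
$$\mathbb EZ_t^2\le2zT,\qquad \mathbb EZ_t\ge z/2,\qquad y_t\le 4/t.\tag{2}$$

Take a single ladder with $T=\lfloor(n/4)^{1/3}\rfloor$, and let $k\le T$. By (2), $\mathrm{OPT}_k\ge kT/2$. For any $k$ seeds, let $\mathcal E$ be the event that some seed starts a live path of length $t$. A node starts at most one live path of each length in expectation. Hence
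$$\Pr[\mathcal E]\le4k/t,\qquad \mathbb E[X\mathbf 1_{\mathcal E^c}]\le kt.$$
It follows that $\Pr[X\ge\epsilon\,\mathrm{OPT}_k]\le4k/t+2t/(\epsilon T)$. Choosing $t=\lceil\sqrt{kT}\rceil$ proves the last assertion of the theorem.

Next let $k\le T/512$ and $t=\lfloor T/8\rfloor$. A greedy set has $\sigma\ge kT/4\ge2kt$, so by Cauchy–Schwarz,
$$\sigma/2\le\mathbb E[X\mathbf 1_{\mathcal E}]\le\sqrt{\mathbb EX^2\cdot 4k/t}.$$
Thus $\nu\ge t/(16k)-1\ge T/(512k)$. This proves (a) for $k\le n^{1/3}/1000$. Appendix B treats the remaining range.

**LT.** Take $w=\lfloor\sqrt n/2\rfloor$ layers of $w$ nodes each. Every node outside layer 0 picks a uniformly random node of the preceding layer. Given $Z_t$, the count $Z_{t+1}$ is $\mathrm{Bin}(w,Z_t/w)$. This is the Wright–Fisher chain. It is a martingale, and $\mathbb E[Z_t(w-Z_t)]$ shrinks by a factor $1-1/w$ per step. Starting from $Z_0=z$,
$$\mathrm{Cov}(Z_s,Z_t)=z(w-z)\big(1-(1-1/w)^{\min(s,t)}\big),$$
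and so $\mathrm{Var}(\sum_tZ_t)=\Omega(w^2z(w-z))$.

Nodes of layer 0 have disjoint cascades of mean size $w$, and all other nodes have smaller spread. For $k\le w/2$, greedy therefore picks $k$ nodes of layer 0. Then $\sigma=kw$ and $\nu=\Omega(w/k)$.

For $w/2<k\le n/4$, put $D=\lfloor n/(4k)\rfloor$ and $q=D/(8w)\le1/2$. Add a source, which each node of layer 0 picks with probability $1-q$. Add also $k-1$ disjoint stars of $D$ nodes, whose centers activate their leaves with certainty.

Greedy first takes the source, whose spread is at least $w^2/2$. Each layer node is then missed with probability $q$, independently of its descendants. Its gain is thus at most $qw<D$, so greedy goes on to take the star centers. Conditioning on $Z_0\sim\mathrm{Bin}(w,1-q)$ gives $\mathrm{Var}(X)=\Omega(qw^4)$. Hence $\nu=\Omega(q)=\Omega(\sqrt n/k)$. □

## 3. SATURATION AND VARIANCE

We now show that the constructions above are essentially the worst possible.

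**Theorem 2.** *Let $S$ be $k$-saturated, and put $x=n^{1/3}/k$.*

*(a) Under IC, if $x\le1$, then $\nu(S)\le100\,x\ln^{1/3}(e/x)$.*

*(b) Under IC, if $x>1$, then $\nu(S)\le60\,x\ln n$.*

*(c) In every triggering model, $\nu(S)\le16\sqrt n/k$.*

Together with Lemma 1 and Theorem 1, this solves Problem 1:
$$W_{IC}(n,k)\to0\iff k/n^{1/3}\to\infty,\qquad W_{LT}(n,k)\to0\iff k/n^{1/2}\to\infty.$$

The idea is as follows. We decide whether $a\in R$ by searching backwards from $a$. By (1), small gains mean that each node is visited by few *unsuccessful* searches. Decision tree inequalities turn rare visits into small covariances.

The difficulty is that gains say nothing about successful searches, which may all pass through one node. We therefore run two searches in alternation and keep their failure probabilities at a common scale $2^{-j}$. At that scale a node may be visited $2^j$ times more often, but under IC the other search has also become less sensitive.

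### 3.1 Searches and sensitivities

A possible world $\omega$ is a vector of independent *coordinates*. For parts (a) and (b), the coordinates are the states of the arcs, and each is *owned* by the head of its arc. For part (c), they are the triggering sets, each owned by its node.

Let $\omega^{(i)}$ be $\omega$ with coordinate $i$ resampled. For a $\{0,1\}$-valued function $f$, define the *sensitivities*
$$I_i(f)=\Pr[f(\omega)=1,\ f(\omega^{(i)})=0],\qquad I(f)=\sum_iI_i(f).$$
(In Boolean analysis they are called influences.) If a history $\mathcal H$ fixes some coordinates, $I_i(f\mid\mathcal H)$ and $I(f\mid\mathcal H)$ refer to the restricted function.

**Lemma 2.** *Let $f,g$ be $\{0,1\}$-valued. Consider a procedure that adaptively reads coordinates of two independent worlds $\omega,\omega'$. Call a read new if its index has not yet been read in either world.*

*Charge a new read of $\omega_i$ the amount $I_i(g\mid\text{reads of }\omega'\text{ so far})$. Charge a new read of $\omega'_i$ the amount $I_i(f\mid\text{reads of }\omega\text{ so far})$. Let $F$ and $G$ be the conditional expectations of $f(\omega)$ and $g(\omega')$ when the procedure stops. Then*
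$$\mathrm{Cov}(f,g)\le\mathbb E[\text{total charge}]+\mathbb E[\min(F,G)-FG].$$

The quantity $\min(F,G)-FG$ vanishes when either function has been determined. In particular, a procedure that reads only $\omega$ and determines $f$ gives the two-function inequality of O'Donnell, Saks, Schramm and Servedio [15]:
$$\mathrm{Cov}(f,g)\le\sum_i\Pr[i\text{ is read}]\,I_i(g).\tag{3}$$

The *search of $a$* starts with only $a$ discovered. It repeatedly reads the first unread coordinate, in a fixed order, that is owned by a discovered node. The tails of the live arcs it finds become discovered. When the coordinates are arcs, it skips arcs whose tail is already discovered, so each live arc read discovers a new node. The search ends when a seed is discovered or nothing is left to read. In the latter case $a\notin R$, and the discovered set is $B(a)$.

Let $f_a=\mathbf 1[a\notin R]$, and let $u^a_t$ be its conditional expectation after $t$ reads. Define
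$$\tau_j^a=\min\{t\ge0:u_t^a\le2^{-j}\}.$$
Thus $\tau_0^a=0$. If there is no such $t$, we set $\tau_j^a=\infty$, and in that case $a\notin R$. Let $\mathcal H_j^a$ be the history of the search at time $\tau_j^a$, and put
$$K_j=\sum_a\mathbb E\big[\mathbf 1[\tau_j^a<\infty]\;I(f_a\mid\mathcal H_j^a)\big].$$
From now on $\Delta=\sigma/k$, so every gain is at most $\Delta$.

**Lemma 3.** *For every $j\ge1$ and every coordinate $i$,*
$$\sum_a\Pr[\tau_j^a<\infty]\le2\sigma,\qquad\sum_a\Pr[\text{the search of }a\text{ reads }i\text{ by time }\tau_j^a]\le2^j\Delta.\tag{4}$$
*Moreover, for every integer $m\ge1$,*
$$\mathrm{Var}(X)\le2^{2-m}\sigma^2+3\Delta\sum_{j=0}^m2^jK_j.\tag{5}$$

The two models differ in the bounds available for $K_j$.

**Lemma 4.** *Under IC, let $A$ be an increasing or decreasing event. Suppose that a procedure determines $A$, and let $N$ be the number of live arcs it reads. For $0<\lambda\le1/2$,*
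$$I(\mathbf 1_A)\le\lambda\,\mathbb E[N\mathbf 1_A]+\frac1\lambda\Pr[A]\ln\frac1{\Pr[A]}.$$

**Lemma 5.** *In every triggering model, $\mathrm{Cov}(f_a,f_b)\ge0$ for all $a,b$. With triggering sets as coordinates, $K_j\le\sigma\Delta$ for all $j$.*

Lemmas 2–5 are proved in Appendix A.

### 3.2 Proof of Theorem 2

**Part (a).** Condition on $\mathcal H_j^a$. Apply Lemma 4 to the event $\{a\notin R\}$, with the rest of the search as the procedure, and then average and sum over $a$.

On this event $N\le|B(a)|$, and by (1),
$$\sum_a\mathbb E[\,|B(a)|\,f_a]=\sum_v\mathrm{gain}(v)\le n\Delta.\tag{6}$$
For the second term of Lemma 4, write $u$ for the failure probability at time $\tau_j^a$, and let $h_j=(j+1)2^{-j}\le1$. If $j\ge1$, then $u\le2^{-j}$, so $u\ln(1/u)\le u\ln(e/u)\le h_j$. If $j=0$, then $u\ln(1/u)\le1-u=\theta_a$. Using the first bound in (4), we obtain for all $j\ge0$
$$K_j\le\lambda n\Delta+2\sigma h_j/\lambda.$$
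Choose $\lambda=\frac12\sqrt{h_jk/n}\le\frac12$. Then $K_j\le\frac92\sigma\sqrt{h_jn/k}$, and (5) becomes
$$\nu(S)\le2^{2-m}+\frac{27}2x^{3/2}\sum_{j=0}^m\sqrt{(j+1)2^j}\le2^{2-m}+47x^{3/2}\sqrt{(m+1)2^m}.$$

Put $L=\ln(e/x)$ and $y=xL^{1/3}$, so that $x\le y\le1$. Let $m\ge1$ be least with $2^m\ge1/y$. Then $2^m\le2/y$ and $m+1\le2+\log_2(1/x)\le2L$. Therefore $\nu(S)\le4y+94y\le100y$.

**Part (b).** Here rare large cascades can dominate the variance, so we bound higher moments. For an integer $s\ge1$, let
$$R^+=R\cup\{a:|B(a)|\ge s\},\qquad M_r=\mathbb E|R^+|^r\ge1.$$
Let $g_a$ be the indicator that $\tau_1^a<\infty$ or $|B(a)|\ge s$. Then $g_a\ge\mathbf 1[a\in R^+]$, and $g_a$ is determined by the search of $a$ stopped at $\tau_1^a$. By (4) and (6), $\sum_a\mathbb Eg_a\le2\sigma+n\Delta/s$. So for any event $A$, inequalities (3) and (4) give
$$\mathbb E[\,|R^+|\,\mathbf 1_A]\le(2\sigma+n\Delta/s)\Pr[A]+2\Delta\,I(\mathbf 1_A).\tag{7}$$

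Apply this to the increasing event $A=\{a_1,\dots,a_r\in R^+\}$. It is determined by $r$ searches, each stopped once it has discovered $s$ nodes. Hence Lemma 4 applies with $N\le rs$. Summing over all $r$-tuples of nodes gives $\sum\Pr[A]=M_r$. By concavity,
$$\sum\Pr[A]\ln\frac1{\Pr[A]}\le M_r\ln\frac{n^r}{M_r}\le M_r\,r\ln n.$$
Thus (7) yields, for $r\ge0$,
$$M_{r+1}\le M_r\Big(2\sigma+\frac{n\Delta}s+2r\Delta\Big(\lambda s+\frac{\ln n}\lambda\Big)\Big).$$

Take $s=\lceil n^{2/3}/\ln n\rceil\le2n^{2/3}/\ln n$ and $\lambda=\ln n/(3n^{1/3})\le1/e$. Then $\lambda s+(\ln n)/\lambda\le4n^{1/3}$. For $r\le2\ln n$, the factor multiplying $M_r$ is therefore at most
$$M=\sigma(2+17x\ln n).$$
Markov's inequality for the moment of order $\lceil2\ln n\rceil$ gives $\Pr[\,|R^+|>eM]\le n^{-2}$. Since $X\le|R^+|\le n$, it follows that $\mathbb EX^2\le eM\sigma+1$. As $\sigma\ge1$ and $x>1$,
$$\nu(S)\le e(2+17x\ln n)\le60\,x\ln n.$$

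**Part (c).** By (5) and Lemma 5,
$$\mathrm{Var}(X)\le2^{2-m}\sigma^2+6\cdot2^m\sigma\Delta^2.$$
Let $m\ge1$ be least with $2^m\ge\sqrt\sigma/\Delta$. Then $2^m\le2\max(1,\sqrt\sigma/\Delta)$, so
$$\mathrm{Var}(X)\le16\,\sigma\Delta\max(\Delta,\sqrt\sigma).\tag{8}$$
This proves (c) if $\Delta\le\sqrt n$. Otherwise $\mathrm{Var}(X)\le n\sigma\le\sigma\Delta\sqrt n$. □

Inequality (8) does not involve $n$. In any triggering network, however large, $k$ greedy seeds are predictable as soon as their expected spread is $o(k^2)$.

## 4. SPHERES OF INFLUENCE

Let $d_J(C,R)=1-|C\cap R|/|C\cup R|$. The Typical Cascade problem [13] asks for a set $C$ minimizing $\rho(C)=\mathbb E\,d_J(C,R)$. The minimum $\rho^*$ is the stability of $S$. The function $\rho$ depends on the joint law of all activations, and it is #P-hard to evaluate [13].

For saturated seed sets, only the marginals matter. Write $\theta(C)=\sum_{a\in C}\theta_a$, and define
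$$\bar\rho(C)=1-\frac{\theta(C)}{|C|+\sigma-\theta(C)}.$$

**Theorem 3.** *In every triggering model, for every nonempty $S$ and every $C\subseteq V$,*
$$\mathbb E\,|d_J(C,R)-\bar\rho(C)|\le2\sqrt{\nu(S)}.$$
*The function $\bar\rho$ is minimized by a level set $C_t=\{a:\theta_a\ge t\}$, and this set satisfies*
$$\rho(C_t)\le\rho^*+4\sqrt{\nu(S)},\qquad|\rho^*-\bar\rho(C_t)|\le2\sqrt{\nu(S)}.$$
*For $k$ greedy or optimal seeds, these errors tend to zero if $k/n^{1/3}\to\infty$ under IC, or if $k/\sqrt n\to\infty$ in general.*

*Proof.* Let $P=|C\cap R|$ and $U=|C|+|R\setminus C|$. All covariances are nonnegative by Lemma 5, so $P$ and $U$ each have variance at most $\mathrm{Var}(X)$. Since $P\le U$ and $\mathbb EU\ge\sigma$,
$$\Big|\frac PU-\frac{\mathbb EP}{\mathbb EU}\Big|=\frac{|P-\mathbb EP-(P/U)(U-\mathbb EU)|}{\mathbb EU}\le\frac{|P-\mathbb EP|+|U-\mathbb EU|}\sigma.$$
Taking expectations proves the first claim.

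Let $J=1-\min\bar\rho$. The expression
$$\sum_{a\in C}\big((1+J)\theta_a-J\big)-J\sigma$$
is at most zero for every $C$, with equality exactly at the minimizers of $\bar\rho$. It is maximized by $C_t$ with $t=J/(1+J)$, so that set is a minimizer. The remaining claims follow from $|\rho-\bar\rho|\le2\sqrt{\nu(S)}$, Lemma 1 and Theorem 2. □

The stability itself need not tend to zero. Take $k$ disjoint stars with $d$ leaves each and arc probabilities $1/2$. Greedy seeds the centers, and $\rho^*\to1/2$ as $d\to\infty$. What becomes predictable is the size of the cascade and its distance from any fixed set.

## 5. INFLUENCE MAXIMIZATION

A cautious marketer may prefer to maximize the spread that is guaranteed with probability $\alpha$:
$$Q_\alpha(S)=\max\{t:\Pr[\,|R(S)|\ge t]\ge\alpha\}.$$
This function is not submodular. Even evaluating it within a factor $n^{1/2-\epsilon}$ is #P-hard [20]. Above the threshold, it can nevertheless be maximized as well as the mean.

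**Theorem 4.** *Let $\kappa=n^{1/3}$ under IC and $\kappa=\sqrt n$ in a general triggering model. Suppose $k/\kappa\to\infty$. For each fixed $\alpha\in(0,1)$, uniformly over networks,*
$$\max_{|S|=k}Q_\alpha(S)=(1+o(1))\,\mathrm{OPT}_k,$$
*and the greedy set has $Q_\alpha\ge(1-1/e-o(1))\,\mathrm{OPT}_k$.*

*Proof.* By Lemma 1, Theorem 2 and Chebyshev's inequality, both greedy and optimal sets satisfy $Q_\alpha(S)=(1+o(1))\sigma(S)$. It remains to bound $Q_\alpha(S)$ for an arbitrary set $S$ of $k$ seeds.

Add $j=\lceil\sqrt{k\kappa}\rceil$ greedy seeds to $S$, stopping if all nodes have been taken. Call the result $S'$. It is $j$-saturated and $j/\kappa\to\infty$, so
$$Q_\alpha(S)\le Q_\alpha(S')=(1+o(1))\,\sigma(S').$$
A uniformly random $k$-subset of $S'$ reaches each node of $R(S')$ with probability at least $k/(k+j)$. Hence $\sigma(S')\le(1+j/k)\,\mathrm{OPT}_k$, and $j/k\to0$. □

Under IC the conclusion fails for $k=o(n^{1/3})$, by the last assertion of Theorem 1.

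## 6. RELATED WORK

Sadeh, Cohen and Kaplan [17] proved that a cascade limited to $\tau$ steps has variance at most $\tau\,\sigma(S)\,\mathrm{OPT}_1$, where both spreads refer to the $\tau$-step process. Their theorem also covers submodular threshold models that ours does not. Spaeh et al. [16] obtained a corresponding tail bound for IC.

Theorem 2 improves the variance bound for unrestricted diffusion in two ways. It replaces $\tau=n-1$ by $O(n^{1/3}\log n)$ under IC and by $16\sqrt n$ under LT, as one sees by taking $k=\sigma(S)/\mathrm{OPT}_1$. It also replaces $\mathrm{OPT}_1$ by a bound on the marginal gains. The second change is what makes the relative variance fall with the number of seeds even when a single node has spread of order $n$.

Zhang et al. [20] studied seed selection with a probabilistic coverage guarantee, and their error term depends on concentration of the spread. They proved concentration for one-way bipartite graphs and asked for wider classes. Theorem 2 gives concentration on all graphs for sufficiently saturated sets. The scale $n^{1/3}$ is classical for near-critical epidemics on the complete graph [12]. Backward searches are standard in influence maximization [2].

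Our tools come from the analysis of decision trees. Lemma 2 is a two-sided form of the hybrid argument in [15]. Lemma 4 is an entropy form of an inequality of O'Donnell and Servedio [8]; see [4] for related entropy bounds in percolation. Benjamini, Schramm and Wilson [1] combined the two original inequalities. They showed that an algorithm evaluating a balanced monotone function of $n$ bits must read some bit with probability $\Omega(n^{-1/3})$. Our exponent has the same origin. The new issue here is that saturation controls only the reads of unsuccessful searches, for events that may be far from balanced. Decision tree methods were applied to percolation in [5], and Hutchcroft [7] used the two-function inequality to study cluster volumes.

The Jaccard median of an explicit list of sets was studied in [3]. Thresholding probabilities is known to be optimal for independent elements [11] and for ratios of expectations such as $\bar\rho$ [10]. Theorem 3 shows that it remains nearly optimal for the dependent sets produced by saturated cascades.

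## 7. CONCLUSIONS AND FUTURE WORK

Large, well-chosen seed sets are predictable on every network. The worst-case threshold is $n^{1/3}$ seeds under IC and $n^{1/2}$ under LT. Above it, activation probabilities determine a nearly optimal sphere of influence, and the greedy guarantee holds with high probability for a single run.

We have not optimized the constants. Under IC the threshold is exact, but the upper and lower bounds on the rate differ by logarithmic factors, and we have no matching lower bound for $k>n^{2/3}$. It also remains open whether a sublinear threshold exists for all submodular threshold models.

## APPENDIX

## A. MISSING PROOFS FROM SECTION 3

### A.1 Proof of Lemma 2

At any moment, let $\mathcal H$ be the history and $D$ the set of indices read in at least one world. Let $\xi$ equal $\omega'$ on $D$ and $\omega$ elsewhere. Given $\mathcal H$, all unread coordinates are independent and have their original laws. In particular, $\xi$ has the same conditional law as $\omega'$. Define
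$$\Phi=\mathbb E[f(\omega)g(\xi)\mid\mathcal H].$$
Initially $\Phi=\mathbb E[fg]$, and at the end $\Phi\le\min(F,G)$. The two worlds remain conditionally independent, so $\mathbb E[FG]=\mathbb Ef\,\mathbb Eg$. It suffices to show that each read lowers $\Phi$, in conditional expectation, by at most its charge.

A read that is not new leaves $\xi$ unchanged, so the expected decrease is zero. A new read of index $i$ replaces $\xi$ by a vector $\xi'$ that has $\omega'_i$ in place of $\omega_i$. Given the history before the read, the expected decrease is
$$\mathbb E[f(\omega)(g(\xi)-g(\xi'))\mid\mathcal H]\le\Pr[g(\xi)=1,\ g(\xi')=0\mid\mathcal H].$$
The right side is the sensitivity of $g$ to $i$, given the reads of $\omega'$.

Let $\tilde\omega$ be $\omega$ with $\omega'_i$ in place of $\omega_i$. Exchanging the two unread values $\omega_i$ and $\omega'_i$ shows that the same decrease equals
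$$\mathbb E[(f(\omega)-f(\tilde\omega))\,g(\xi)\mid\mathcal H].$$
This is at most the sensitivity of $f$ to $i$, given the reads of $\omega$. So the decrease is at most the charge, whichever world is read. □

### A.2 Proof of Lemma 3

At a finite time $\tau_j^a$ with $j\ge1$, the conditional probability of $a\in R$ is at least $1/2$. Thus $\Pr[\tau_j^a<\infty]\le2\theta_a$, which gives the first bound in (4).

Just before any read made by time $\tau_j^a$, the conditional probability of $a\notin R$ exceeds $2^{-j}$. If coordinate $i$ is read, its owner $v$ lies in $B(a)$. Hence
$$\Pr[i\text{ is read by time }\tau_j^a]\le2^j\Pr[v\in B(a),\ a\notin R].$$
Summing over $a$ and using (1) gives the second bound.

For (5), fix $a$ and $b$, possibly equal. Apply Lemma 2 to $f_b$ and $f_a$ with the following procedure. In round $j=0,\dots,m-1$:

1. advance the search of $b$ in $\omega$ to time $\tau_{j+1}^b$;
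2. advance the search of $a$ in $\omega'$ to time $\tau_{j+1}^a$.

Halt if a search ends without reaching its target time.

If the procedure halts early, one of the functions is determined, so $\min(F,G)-FG=0$. Otherwise $\tau_m^a$ and $\tau_m^b$ are finite and $\min(F,G)\le2^{-m}$. By independence of the worlds and (4), these remainder terms sum over $a,b$ to at most $2^{-m}(2\sigma)^2$.

During step 1 of round $j$, the search of $a$ is paused at the finite time $\tau_j^a$. By independence again, the expected charge of this step is at most
$$\sum_i\Pr[\text{the search of }b\text{ reads }i\text{ by time }\tau_{j+1}^b]\cdot\mathbb E\big[\mathbf 1[\tau_j^a<\infty]\,I_i(f_a\mid\mathcal H_j^a)\big].$$
By (4), the sum over $a,b$ is at most $2^{j+1}\Delta K_j$. During step 2, the search of $b$ is paused at $\tau_{j+1}^b$, and the same argument gives $2^{j+1}\Delta K_{j+1}$.

Finally, $\mathrm{Var}(X)=\sum_{a,b}\mathrm{Cov}(f_a,f_b)$. Adding over the rounds, $K_j$ receives a coefficient of at most $3\cdot2^j\Delta$. This proves (5). □

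### A.3 Proof of Lemma 4

The claim is trivial if $\Pr[A]=0$. Let $\omega_e\in\{0,1\}$ indicate that $e$ is live. Below, take the plus sign if $A$ is increasing and the minus sign otherwise. Conditioning on all arcs except $e$ shows that
$$I_e(\mathbf 1_A)=\pm\mathbb E[(\omega_e-p_e)\mathbf 1_A].$$
When the procedure stops, $A$ is determined and every unread arc has conditional mean $p_e$. Therefore
$$I(\mathbf 1_A)=\mathbb E[H\mathbf 1_A],\qquad\text{where }H=\pm\sum_{e\text{ read}}(\omega_e-p_e).$$

Put $\mu=\pm\lambda$. Each factor of $\prod_{e\text{ read}}(1+\mu)^{\omega_e}\exp(-\mu p_e)$ has conditional mean $(1+\mu p_e)\exp(-\mu p_e)\le1$, given the earlier reads. So the product has mean at most 1. Since $\ln(1+\mu)\ge\mu-\mu^2$ for $|\mu|\le1/2$,
$$\mathbb E\exp(\lambda H-\lambda^2N)\le1.$$
Jensen's inequality, conditioned on $A$, gives $\mathbb E[\lambda H-\lambda^2N\mid A]\le\ln(1/\Pr[A])$. Multiplying by $\Pr[A]/\lambda$ completes the proof. □

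### A.4 Proof of Lemma 5

Condition on $B(a)=B$, where $B\cap S=\emptyset$. This event depends only on the triggering sets of nodes in $B$, and it implies that no live arc enters $B$ from outside. A node $b$ can then be reached only by a path avoiding $B$, which has probability at most $\theta_b$. Averaging over $B$ gives $\mathrm{Cov}(f_a,f_b)\ge0$.

Under the same conditioning, resample the triggering set of $v$. The node $a$ can become reached only if $v\in B$ and some live path from $S$ first enters $B$ at $v$. The existence of such a path depends only on the new triggering set of $v$ and on those of nodes outside $B$. These are independent of the conditioning, so its probability is at most $\theta_v$. Therefore
$$I_v(f_a)\le\theta_v\Pr[v\in B(a),\ a\notin R],$$
and by (1), $K_0\le\sum_v\theta_v\,\mathrm{gain}(v)\le\sigma\Delta$.

Finally, $I_v(f_a\mid\mathcal H_j^a)$ is zero if coordinate $v$ has been read. Otherwise it is the conditional probability of the event defining $I_v(f_a)$. Taking expectations gives $K_j\le K_0$. □

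## B. MISSING PROOF FROM SECTION 2

We prove Theorem 1(a) for $n^{1/3}/1000<k\le n^{2/3}$. The network consists of a few ladders that feed a large audience. All the ladders occasionally die out together, and no single extra seed is likely to prevent this.

**Parameters.** Let $x=n^{1/3}/k<1000$. Fix a sufficiently large absolute constant $A$, and then let $n$ be large. Put
$$L=\lceil A\ln(e+1/x)\rceil,\quad T=\Big\lfloor\frac{(n/L)^{1/3}}A\Big\rfloor,\quad j=\Big\lfloor\frac T{2L}\Big\rfloor,\quad\beta=\frac4j,\quad q=\frac j{Ak}.$$
Then $j\to\infty$. Since $x\ge e^{-L/A}$ and $L\ge A$,
$$(7/8)^L\le\frac x{4A^2L^{4/3}}\le q\le\frac{1000}{A^2}.\tag{9}$$

Start a ladder of length $T$ with $Z_0=T$, and let $\pi_t=\Pr[Z_t=0]$. For $T/2\le t\le T$, (2) gives
$$e^{-9}\le(1-8/T)^T\le\pi_t\le1-\frac{(\mathbb EZ_t)^2}{\mathbb EZ_t^2}\le\frac78.$$
The $L$ ratios $\pi_{t+j}/\pi_t$ for $t=T-j,\dots,T-Lj$ have product at most $e^9$. Fix one such $t$ with $\pi_{t+j}\le e^{9/L}\pi_t$, and write $\pi=\pi_t$. Given $Z_t$, the ladder dies within $j$ more layers with probability at least $(1-4/j)^{Z_t}$. Hence
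$$\mathbb E(1-\beta)^{Z_t}\le\pi_{t+j}\le e^{9/L}\pi.\tag{10}$$
Let $r$ be the least integer with $\pi^r\le q$. By (9), $1\le r\le L$, and by minimality $\pi^r\ge e^{-9}q$.

**The network.** It consists of:

- $r$ ladders, each cut off after layer $t$;
- a source with arcs of probability 1 to $T$ nodes in layer 0 of each ladder;
- $N=\lfloor n/4\rfloor$ audience nodes, each with an arc of probability $\beta$ from every node in layer $t$ of every ladder;
- $k-1$ disjoint stars of $D=\lfloor n/(2k)\rfloor$ nodes, whose centers activate their leaves with certainty.

The ladders have at most $4LT^3\le4n/A^3$ nodes, so the total is at most $n$.

**The greedy set.** If the source is seeded, (10) shows that an audience node is missed with probability at most $e^9\pi^r\le e^9q\le1/2$. The source therefore has spread at least $N/2$.

A ladder node reaches at most one node per layer in expectation. It thus reaches a given audience node with probability at most $\beta$, and its spread is $o(n)$. Star and audience nodes also have spread $o(n)$. So greedy takes the source first.

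By Harris's inequality [6], an increasing and a decreasing event of independent arcs are nonpositively correlated. Once the source is seeded, the gain of a ladder node is therefore at most
$$T+1+N\beta e^9q\le\frac{(2+e^9)\,n}{Ak}<D,$$
where we used $k\le n^{2/3}$ to bound $T$. Audience nodes have gain at most $1<D$. Greedy thus takes the $k-1$ star centers, and
$$(k-1)D+N/2\le\sigma\le n.$$

**The variance.** With probability $\pi^r$, no node in layer $t$ of any ladder is reached. In that case
$$X\le(k-1)D+1+4n/A^3\le\sigma-N/4.$$
Consequently $\nu\ge e^{-9}qN^2/(16n^2)=\Omega(x/L^{4/3})$ by (9), as required. □
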